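# PaRe: Parallelogram Recovery for Jointly Sparse Blind Deconvolution from Few Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In jointly sparse blind deconvolution (JSBD), $L$ signals of length $N$ with a common support of size $K$ are observed through one unknown circular convolution. The recovery analysis of the recent QuIR method is conditional on the accuracy of a network and a decoder, and its main identifiability statement needs $L\ge K$. We give a polynomial-time method, Parallelogram Recovery (PaRe), whose guarantee needs neither assumption. For Gaussian coefficients, PaRe recovers the support exactly, up to shift, from $\widetilde O(\sqrt K)$ channels whenever the support is a constant relative distance from each of its nonzero shifts. For a random support of density at most $1/2$, $\widetilde O(1+K/\sqrt N)$ channels suffice. Without noise, every invertible kernel is recovered exactly, whatever its condition number. A per-frequency signal-to-noise ratio $s\le1$ multiplies the channel count by $s^{-2}$. For $\sqrt N\le K\le N/4$, a lower bound for low-degree polynomial estimators matches the rate $K/(s^2\sqrt N)$ up to logarithmic factors.

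## 1 Introduction

A single convolution does not determine its two factors. Several convolutions can determine them if the kernel is shared and the signals are active at the same locations. We consider

$$y_\ell=g\circledast x_\ell+w_\ell\in\mathbb C^N,\qquad \ell=1,\dots,L,\tag{1}$$

where $\circledast$ is convolution on $\mathbb Z_N$ and $N\ge3$. Each $x_\ell$ vanishes outside an unknown set $S$ of size $K$, with $1\le K<N$. The active coefficients are $\mathcal{CN}(0,1)$, the noise entries are $\mathcal{CN}(0,\sigma^2)$, and all are independent. The noise level $\sigma\ge0$ is known. The kernel and support are deterministic, and recovery is understood up to scale and shift. We write $\widehat u[k]=(\mathcal Fu)[k]=\sum_nu[n]e^{-2\pi ikn/N}$.

QuIR (Anonymous, 2026) approaches this model through the support autocorrelation

$$c_S[t]=|S\cap(S+t)|,\qquad a_S=c_S/K.$$

A network predicts $a_S$, a search proposes a support, and an eigenvalue problem gives an inverse filter. Propositions 1–4 of that paper show that the final support is correct if the intermediate errors are small relative to certain margins. They do not give a channel count at which this happens. The decoding margin vanishes when non-equivalent supports share an autocorrelation, and the full-span hypothesis of its Proposition 2 requires $L\ge K$.

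We replace these conditions by a channel bound that depends on two parameters of the support. The first is a *shift gap* $\alpha\in(0,1]$, and the second is the *additive multiplicity* $\Lambda$:

$$\max_{t\ne0}a_S[t]\le1-\alpha,\qquad
\Lambda=\frac1K\max_t\#\{(n_1,n_2,n_3)\in S^3:n_1+n_2-n_3=t\}.\tag{2}$$

Every aperiodic support has a positive shift gap. Section A.1 shows that

$$\max\{1,\ K^2/N,\ \|a_S\|_2^2\}\le\Lambda\le\min\Big\{K,\ 1+\max_{t\ne0}c_S[t]\Big\}.\tag{3}$$

Our main result, Theorem 1, gives exact support recovery in polynomial time from

$$L=\widetilde O\big(\sqrt\Lambda/(\alpha^2s^2)\big)$$

channels. Here $s\le1$ bounds the signal-to-noise ratio (SNR) from below outside a small set of frequencies, and $\widetilde O$ hides powers of $\log N$.

The difficulty is that individual covariance entries are unreliable when $L\ll K$. The correlation between two frequencies has root-mean-square size at most $K^{-1/2}$, while its sampling error has size $L^{-1/2}$. PaRe combines many such entries through long products of independent covariance estimates. The kernel enters these products through its phases at the four corners of a frequency parallelogram. We multiply first along one side of the parallelogram and then along the other. The second product averages out the error left by the first.

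**Contributions.** First, we prove an end-to-end guarantee for each fixed aperiodic support, with no condition on an intermediate estimate. It covers supports that the autocorrelation cannot distinguish, and the method is not given $K$. Second, we evaluate the bound. At constant shift gap and SNR it is always $\widetilde O(\sqrt K)$, and it is polylogarithmic for random supports with $K\le\sqrt N$. Third, we prove a low-degree lower bound for estimating the support autocorrelation. For $\sqrt N\le K\le N/4$ it has the same powers of $K$, $N$ and $s$ as the upper bound.

**Related work.** For the Fourier model, Li et al. (2017) prove identifiability from $L\ge K$ channels with aperiodic support, and show that $L\ge(N-1)/(N-K)$ is necessary. Li et al. (2016) obtain nearly optimal counts when a generic matrix replaces the Fourier matrix. Section C.3 of Anonymous (2026) gives low-channel rank conditions for a supplied candidate support, and we use its anchor argument in our final noiseless step. These results do not show how to find the support efficiently. The guarantees of Qu et al. (2020) and Shi and Chi (2021) concern supports drawn independently across channels. The closest algorithmic result for a common support is the landscape analysis of Wang et al. (2026). Its sample bound depends on both $N$ and $K$, and it proceeds from the large-channel limit of the empirical covariance. We know of no earlier polynomial-time guarantee for (1) that reaches $L=\widetilde O(\sqrt K)$.

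Comparing covariance entries at equal lags is the classical calibration idea of Paulraj and Kailath (1985). Eldar et al. (2020) analyze such a method for off-grid sources. Their error bound multiplies the covariance error by a factor containing $N^2$, and they leave the optimal sample complexity open. Aizenbud et al. (2021) use lagged products of Fourier coefficients in multireference factor analysis. Our second-moment analysis of long products is in the spirit of the walk estimators of Hopkins and Steurer (2017) and Ding et al. (2020). The dyadic phase rounding adapts an idea of Kitaev (1995), and the confidence amplification is the metric median trick (Hsu and Sabato, 2016). The lower bound applies the cumulant method of Schramm and Wein (2022). The new ingredients are the two-direction product, its variance bound in terms of $\Lambda$, and the cumulant count for this model.

## 2 PaRe: Parallelogram Recovery

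The inputs are the observations, $\sigma$, the bounds $s,\alpha\in(0,1]$, an accuracy $\varepsilon\in(0,1/10]$, and a failure probability $\delta\in(0,1)$. Set

$$q_2=\lceil\log_2N\rceil+1,\quad q_0=\lceil\alpha^{-1}\log(10q_2N)\rceil,\quad q_1=q_0q_2,\quad \varepsilon_1=\frac{\varepsilon}{q_1q_2},\quad n_{\rm rep}=\lceil8\log(3/\delta)\rceil.$$

Split the channels into three groups of size $\lfloor L/3\rfloor$. Stage I uses the first group to equalize the kernel magnitudes. Stage II uses the second to estimate phase differences. Stage III assembles an inverse filter and reads the support from the third group.

We write $\operatorname{avg}_k=N^{-1}\sum_{k\in\mathbb Z_N}$ and $\operatorname{ph}(z)=z/|z|$, with $\operatorname{ph}(0)=1$. The unknown kernel phase is $\phi[k]=\operatorname{ph}(\widehat g[k])$.

### 2.1 Stage I: Magnitude equalization

Let $\widetilde p_k$ be the mean of $|\widehat y_\ell[k]|^2-N\sigma^2$ over the first group. Define

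$$\omega_k=\begin{cases}\big((1+\varepsilon_1/2)\widetilde p_k\big)^{-1/2},&\widetilde p_k>sN\sigma^2/2,\\0,&\text{otherwise.}\end{cases}$$

Divide the second group into $2q_1q_2n_{\rm rep}$ batches of the largest possible common size $L_0$. Each batch gives a covariance estimate

$$G=\frac1{L_0}\sum_{\ell\in\text{batch}}z_\ell z_\ell^H-N\sigma^2\operatorname{diag}(\omega_k^2),\qquad z_\ell=\omega\odot\widehat y_\ell.\tag{4}$$

### 2.2 Stage II: Products along the two sides of a parallelogram

We use the normalized matrix product $(A\bullet B)[k,j]=\operatorname{avg}_xA[k,x]B[x,j]$, whose identity element is $NI$.

**The first product.** From two batches with estimates $G,G'$, form for every $r\in\mathbb Z_N$

$$M^{(r)}[k,j]=K\,G[k,j]\,\overline{G'[k+r,j+r]}.$$

Using $q_1$ disjoint pairs of batches, compute

$$P^{(r)}=M_1^{(r)}\bullet\cdots\bullet M_{q_1}^{(r)}.\tag{5}$$

The same batches serve all values of $r$.

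**The second product.** The kernel phase enters $P^{(r)}[k,k+d]$ through the factor

$$\phi[k]\,\overline{\phi[k+r]}\,\overline{\phi[k+d]}\,\phi[k+r+d],$$

which is symmetric in $r$ and $d$. We exchange the two lags and multiply again:

$$Q^{(d)}[k,j]=P^{(j-k)}[k,k+d],\qquad V^{(d)}=Q_1^{(d)}\bullet\cdots\bullet Q_{q_2}^{(d)}.\tag{6}$$

Here $Q_1,\dots,Q_{q_2}$ use disjoint batches. Only the phases of $V^{(d)}$ are used below. The positive factor $K$ in $M^{(r)}$ therefore serves only to normalize the analysis, and the algorithm omits it.

### 2.3 Stage III: Phase rounding and support readout

**Phase rounding.** Draw $k_0,j_0$ independently and uniformly from $\mathbb Z_N$. For $0\le m\le J:=\lfloor\log_2N\rfloor$, put $u_m[k]=\overline{\operatorname{ph}(V^{(2^m)}[k,j_0])}$. Successively multiply $u_1,\dots,u_J$ by unit scalars so that

$$u_{m+1}[k_0]=u_m[k_0]\,u_m[k_0+2^m].\tag{7}$$

For an integer $0\le n\le N$ with binary digits $n_m$, define $U[n]=\prod_{m:n_m=1}u_m[k_0+(n\bmod2^m)]$. The phase estimate is

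$$\widetilde\phi[k_0+n]=U[n]\,e^{-in\arg(U[N])/N},\qquad0\le n<N.\tag{8}$$

**Selection.** Repeat (5)–(8) independently $n_{\rm rep}$ times, on disjoint batches. Compare the estimates in the pseudometric

$$\operatorname{dist}(\phi,\phi')=\min_{|\lambda|=1,\ \tau\in\mathbb Z_N}\Big(\operatorname{avg}_k\big|\phi[k]-\lambda e^{-2\pi ik\tau/N}\phi'[k]\big|^2\Big)^{1/2}.$$

Select an estimate $\widetilde\phi$ that is within $\varepsilon/3$ of more than half of them, or any estimate if there is none. The inverse frequency response is $h=\omega\odot\overline{\widetilde\phi}$.

**Readout.** Let $e[n]$ be the mean of $|\mathcal F^{-1}(h\odot\widehat y_\ell)[n]|^2-\sigma^2\operatorname{avg}_k|h[k]|^2$ over the third group. Return $h$ and

$$\widehat S=\{n:e[n]>\tfrac12\max_{n'}e[n']\}.$$

The matrix products take $O(LN^4)$ arithmetic operations in total. The remaining steps are also polynomial in $N$ and $L$.

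## 3 Recovery Analysis

We bound the error of each stage and then combine the bounds. The proofs are in Sections A–C. Throughout, $C$ denotes an absolute constant that may change between occurrences. Define the weak frequencies and their proportion by

$$\mathcal D=\{k:\widehat g[k]=0\ \text{ or }\ K|\widehat g[k]|^2<sN\sigma^2\},\qquad\rho=|\mathcal D|/N.$$

**Removing the kernel magnitudes.** After Stage I, the gain at frequency $k$ is $\gamma_k=\omega_k\sqrt K|\widehat g[k]|$.

**Proposition 1 (Equalization).** *If $L\ge C(s\varepsilon_1)^{-2}\log(6N/\delta)$, then with probability at least $1-\delta/3$,*

$$\gamma_k\le1\ \text{ and }\ N\sigma^2\omega_k^2\le4\gamma_k^2/s\quad\text{for all }k,\qquad\gamma_k^2\ge1-\varepsilon_1\quad\text{for }k\notin\mathcal D.\tag{9}$$

In Propositions 2–4 we fix weights satisfying (9) and take expectations over the remaining randomness. Put

$$\nu^2=\frac{64}{s^2L_0},\qquad\eta=\max\{\nu^2,\ \nu^4\Lambda\}.$$

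**Averaging the error of the first product.** We do not claim that individual entries of $P^{(r)}$ are accurate. Their errors do become small after averaging over $r$ against any independent vector with bounded second moments.

**Proposition 2 (Cancellation across lags).** *Suppose $q_1\eta\le1/12$. Let $v$ be a random vector independent of $(P^{(r)})_r$ with $\max_r\mathbb E|v[r]|^2\le1$. Then for all $k,k'$,*

$$\mathbb E\Big|\operatorname{avg}_rv[r]\,\big(P^{(r)}-\mathbb EP^{(r)}\big)[k,k']\Big|^2\le12q_1\eta.\tag{10}$$

The right side has no factor of $K$. Multiplication by $Q^{(d)}$ performs exactly the average in (10), which makes the second product accurate entry by entry.

**From products to kernel phases.** Let $\psi_d[k]=\phi[k]\overline{\phi[k+d]}$. Define $\theta^{(d)}[k,j]\in(-\pi,\pi]$ by

$$\operatorname{ph}(V^{(d)}[k,j])=\psi_d[k]\,\overline{\psi_d[j]}\,e^{-i\theta^{(d)}[k,j]}.$$

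**Proposition 3 (Accuracy of the second product).** *If $q_1q_2\eta\le1/48$, then for every $d$,*

$$\mathbb E\operatorname{avg}_{k,j}\theta^{(d)}[k,j]^2\le Cq_1q_2(\eta+\rho).$$

This holds even at lags $d$ where the population covariance vanishes, so Stage III can use the dyadic lags for every support.

**Proposition 4 (Phase rounding).** *Under the hypothesis of Proposition 3, the estimate (8) satisfies*

$$\mathbb E\operatorname{dist}(\phi,\widetilde\phi)^2\le Cq_1q_2^3(\eta+\rho).$$

**From kernel phases to exact support.** Let $\mathbf e_\tau$ be the unit impulse at $\tau$.

**Theorem 1 (Recovery from few channels).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $S$ satisfy (2), and let $g$ be any kernel with $\rho\le c_0\alpha\varepsilon^2/\log^5N$. Suppose*

$$L\ \ge\ \frac{C_0}{s^2\alpha^2\varepsilon^2}\,\big(\sqrt\Lambda+\log^2N\big)\log^6N\,\log\frac2\delta.\tag{11}$$

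*Then, with probability at least $1-\delta$, there are $\tau\in\mathbb Z_N$ and $|\lambda|=1$ such that*

$$\widehat S=S+\tau,\qquad\big\|\sqrt K\,\mathcal F^{-1}(h\odot\widehat g)-\lambda\mathbf e_\tau\big\|_2\le\varepsilon.\tag{12}$$

*If $\sigma=0$ and $\widehat g$ has no zeros, one may take $s=1$, and $\rho=0$. With the same probability, the linear system*

$$\mathcal F^{-1}(h'\odot\widehat y_\ell)[n]=0\qquad(n\notin\widehat S,\ 1\le\ell\le L)\tag{13}$$

*then has a one-dimensional solution space, spanned by $h'[k]=e^{-2\pi ik\tau/N}/\widehat g[k]$. Solving it recovers the kernel and all signals exactly, up to scale and shift.*

For support recovery it is enough to take $\varepsilon=1/10$. The kernel phases are arbitrary, and the theorem places no upper bound on the kernel magnitudes. The solution space of (13) is the nullspace studied in Proposition 2 of Anonymous (2026). Theorem 1 supplies the correct candidate for that nullspace problem.

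## 4 Evaluation of the Channel Bound

We evaluate (11) on three classes of supports and compare it with a lower bound. The proofs are in Section D.

**Corollary 1 (Channel counts).** *Take $\varepsilon=1/10$ and a kernel as in Theorem 1. Condition (11) holds if $L\ge Cs^{-2}L_\star\log^8N\log(2/\delta)$, with the following values of $L_\star$.*

| Support | Shift gap | $L_\star$ |
|---|---|---|
| Any aperiodic support | $\alpha$ | $\sqrt K/\alpha^2$ |
| No repeated nonzero difference | $1/2$ | $1$ |
| Uniformly random, of size $K\le N/2$ | $1/4$ | $1+K/\sqrt N$ |

*The last row holds with probability $1-O(N^{-1/5})$ over the support.*

For example, a random support of size $N^{2/3}$ is recovered from $\widetilde O(N^{1/6})$ channels at constant SNR. The full-span condition would require $N^{2/3}$ channels.

**A lower bound for low-degree estimators.** Knowing $S$ up to shift determines its autocorrelation. We show that this easier target is already inaccessible to low-degree polynomials below the stated rate. In the next theorem, $K$ is the expected support size.

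**Theorem 2 (Low-degree lower bound).** *Let the support indicators $b[n]$ be independent Bernoulli variables with mean $p=K/N\in(0,1/2]$. Independently, let the $\widehat g[k]$ be independent and uniform on the unit circle, and set $\sigma^2=K/(sN)$. Fix $t\in\mathbb Z_N$ with $2t\ne0$, and define*

$$F=\sum_n(b[n]-p)(b[n+t]-p)=c_S[t]-2p|S|+Np^2,\qquad\chi=Ls^2\max\Big\{\frac N{K^2},\frac{\sqrt N}K\Big\}.$$

*There is an absolute constant $C_1$ such that, if $D^{C_1}\chi\le1/2$, every real polynomial $\mathcal P$ of degree at most $D$ in the real and imaginary parts of the observations satisfies*

$$\mathbb E(\mathcal P-F)^2\ge\big(1-2(D^{C_1}\chi)^2\big)\,\mathbb EF^2.$$

Suppose $\sqrt N\le K\le N/4$ and $s\le1$. If $L$ is below $K/(s^2\sqrt N)$ by a suitable polylogarithmic factor, estimators of any fixed polylogarithmic degree are asymptotically no better than the constant estimate $0$. In the other direction, the support is uniform given its size, and this size lies in $[K/2,2K]$ with probability tending to one. Corollary 1 then applies with SNR bound $s/2$. Thus PaRe recovers the whole support once $L$ exceeds the same rate by a polylogarithmic factor.

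**The role of the shift gap.** Some dependence on $\alpha$ is necessary. Let $S=H\setminus\{0\}$ for a subgroup $H$ of order $K+1$, so that the largest shift gap is $1/K$. A filter supported on $H$ keeps all signals supported on $S$ if it satisfies $L$ linear equations. For $L<K$, the solution space has dimension at least two and contains $\mathbf e_0$. It therefore contains invertible filters other than scaled shifts, and exact recovery is impossible even without noise.

## 5 Discussion and Conclusion

A common support can be found in polynomial time from far fewer channels than it has elements. PaRe achieves this by multiplying covariance estimates along both sides of a frequency parallelogram. Its channel count is governed by the square root of the additive multiplicity of the support.

The guarantee concerns PaRe under Gaussian coefficients and a known noise level. It does not certify the trained QuIR network. The logarithmic factors are large, and we make no claim about performance at small problem sizes. Only an inverse-polylogarithmic fraction of frequencies may fall below the chosen SNR bound. Theorem 2 is evidence of computational hardness for noisy data, but does not rule out all polynomial-time algorithms. When $K\ll\sqrt N$ and $s$ is small, a gap remains between the upper bound $\widetilde O(s^{-2})$ and the lower-bound rate $K^2/(Ns^2)$.

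## References

Y. Aizenbud, B. Landa, and Y. Shkolnisky. Rank-one multi-reference factor analysis. *Statistics and Computing*, 31, 2021. arXiv:1905.12442.

Anonymous. QuIR: Quotient-informed recovery network for jointly sparse blind deconvolution. Under review at ICLR 2027, 2026.

J. Ding, S. B. Hopkins, and D. Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. In *NeurIPS*, 2020. arXiv:2008.13735.

Y. C. Eldar, W. Liao, and S. Tang. Sensor calibration for off-the-grid spectral estimation. *Applied and Computational Harmonic Analysis*, 48, 2020. arXiv:1707.03378.

S. B. Hopkins and D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264, 2017.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

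V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. *Theory of Probability and Its Applications*, 4, 1959.

Y. Li, K. Lee, and Y. Bresler. Optimal sample complexity for blind gain and phase calibration. *IEEE Transactions on Signal Processing*, 64, 2016. arXiv:1512.07293.

Y. Li, K. Lee, and Y. Bresler. Identifiability in bilinear inverse problems with applications to subspace or sparsity-constrained blind gain and phase calibration. *IEEE Transactions on Information Theory*, 63, 2017. Extended version: arXiv:1501.06120.

A. Paulraj and T. Kailath. Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase. In *ICASSP*, 1985.

Q. Qu, X. Li, and Z. Zhu. Exact recovery of multichannel sparse blind deconvolution via gradient descent. *SIAM Journal on Imaging Sciences*, 13, 2020.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 2022. arXiv:2008.02269.

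L. Shi and Y. Chi. Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently. *IEEE Transactions on Information Theory*, 67, 2021.

W. Wang, B. Guo, Z. Yang, S. Chen, and J. Shi. Jointly sparse blind deconvolution via Riemannian optimization. arXiv:2608.04465, 2026.

## A Equalization and Covariance Fluctuations

### A.1 Notation and support parameters

The number of triples in (2) equals $\sum_{n\in S}c_S[t-n]$. Its mean over all $t$ is $K^3/N$, and its mean over $t\in S$ is $K\|a_S\|_2^2\ge K$. It is at most $K^2$, and also at most $K+K\max_{u\ne0}c_S[u]$. This proves (3).

Let $b_S$ be the indicator of $S$, and put $\beta=\widehat b_S/\sqrt K$. Then $|\beta|^2=\mathcal Fa_S$, so

$$\operatorname{avg}|\beta|^2=1,\qquad\operatorname{avg}|\beta|^4=\|a_S\|_2^2\le\Lambda.\tag{14}$$

The matrix $T[k,j]=|\beta[k-j]|^2$ has normalized powers $T^{\bullet q}[k,j]=\sum_ta_S[t]^qe^{-2\pi i(k-j)t/N}$. For $q\ge q_0$, it follows that

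$$|T^{\bullet q}[k,j]-1|\le\sum_{t\ne0}a_S[t]^q\le N(1-\alpha)^{q_0}\le\frac1{10q_2}.\tag{15}$$

### A.2 Proof of Proposition 1

Write $p_k=K|\widehat g[k]|^2$ and $v_0=N\sigma^2$. The variable $|\widehat y_\ell[k]|^2$ is exponential with mean $p_k+v_0$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/3$,

$$|\widetilde p_k-p_k|\le\frac{s\varepsilon_1}{20}(p_k+v_0)\qquad\text{for all }k.$$

If $\omega_k\ne0$, then $\widetilde p_k>sv_0/2$, which forces $p_k>sv_0/4$. Hence $p_k+v_0\le5p_k/s$ and $|\widetilde p_k-p_k|\le\varepsilon_1p_k/4$. This gives

$$1-\varepsilon_1\le\gamma_k^2=\frac{p_k}{(1+\varepsilon_1/2)\widetilde p_k}\le1,\qquad v_0\omega_k^2=\frac{v_0}{p_k}\gamma_k^2\le\frac4s\gamma_k^2.$$

If $\omega_k=0$, the first two claims of (9) are trivial. Finally, if $k\notin\mathcal D$, then $p_k+v_0\le2p_k/s$. Thus $\widetilde p_k\ge0.9p_k>sv_0/2$ and $\omega_k\ne0$. ∎

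### A.3 Comparison with a product of Gaussian vectors

**Removing the phases.** Write $z_\ell=\phi\odot z_\ell^\circ$. Since the noise is circularly symmetric, $z_\ell^\circ$ is a proper complex Gaussian vector with covariance

$$\Sigma[k,j]=\gamma_k\gamma_j\frac{\beta[k-j]}{\sqrt K}+N\sigma^2\omega_k^2\mathbf 1\{k=j\}.$$

Passing from $z^\circ$ to $z$ multiplies $M^{(r)}[k,j]$ and $P^{(r)}[k,j]$ by $\psi_r[k]\overline{\psi_r[j]}$. It multiplies $Q^{(d)}[k,j]$ and $V^{(d)}[k,j]$ by $\psi_d[k]\overline{\psi_d[j]}$. We may therefore assume $\phi\equiv1$ when proving Propositions 2 and 3. Then $\mathbb EG[k,j]=\gamma_k\gamma_j\beta[k-j]/\sqrt K$.

**Reference vectors.** Let $\mu[n]=\frac12(b_S[n]/K+1/N)$. Call $\zeta$ a *reference vector* if it is centered proper complex Gaussian with covariance

$$B[k,j]=\sum_n\mu[n]e^{-2\pi i(k-j)n/N}=\frac12\Big(\frac{\beta[k-j]}{\sqrt K}+\mathbf 1\{k=j\}\Big).$$

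Each coordinate of $\zeta$ has second moment one.

**Lemma 1 (Comparison).** *Let $E=G-\mathbb EG$. For independent reference vectors $\zeta,\zeta'$, let $E^\sharp[k,j]=\nu\gamma_k\gamma_j\zeta[k]\overline{\zeta'[j]}$. Every linear functional $\mathcal L$ satisfies $\mathbb E|\mathcal L(E)|^2\le\mathbb E|\mathcal L(E^\sharp)|^2$.*

*Proof.* Wick's formula gives

$$\mathbb E\,E[k,j]\overline{E[k',j']}=L_0^{-1}\Sigma[k,k']\overline{\Sigma[j,j']}.$$

With $\Gamma=\operatorname{diag}(\gamma)$, (9) implies $0\preceq\Sigma\preceq(8/s)\Gamma B\Gamma$. Hence $L_0^{-1}\Sigma\otimes\overline\Sigma\preceq\nu^2(\Gamma B\Gamma)\otimes\overline{(\Gamma B\Gamma)}$. The right side is the covariance of $E^\sharp$. ∎

### A.4 Two averaging bounds

**Lemma 2 (Averaging).** *Let the reference vectors $\zeta_1,\zeta_2,\zeta_3$ and a random vector $v$ be independent. For fixed shifts $t_1,t_2,t_3$,*

$$\mathbb E\big|\operatorname{avg}_x\zeta_1[x+t_1]\,v[x]\big|^2\le\frac1K\operatorname{avg}_x\mathbb E|v[x]|^2,\tag{16}$$

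$$\mathbb E\big|\operatorname{avg}_x\zeta_1[x+t_1]\,\zeta_2[x+t_2]\,\overline{\zeta_3[x+t_3]}\,v[x]\big|^2\le\frac\Lambda{K^2}\operatorname{avg}_x\mathbb E|v[x]|^2.\tag{17}$$

*Both bounds remain true if the whole factor multiplying $v[x]$ is conjugated.*

*Proof.* Suppose $\xi$ is independent of $v$ and $\mathbb E\xi[x]\overline{\xi[x']}=\sum_n\mu'[n]e^{-2\pi i(x-x')n/N}$. By Parseval's identity,

$$\mathbb E|\operatorname{avg}_x\xi[x]v[x]|^2=\sum_n\mu'[n]\,\mathbb E|\widehat v[n]/N|^2\le\|\mu'\|_\infty\operatorname{avg}_x\mathbb E|v[x]|^2.$$

For (16), $\mu'=\mu\le1/K$. For (17), $\mu'$ is the law of $n_1+n_2-n_3$, where the $n_j$ are independent with law $\mu$. Each $n_j$ is uniform either on $S$ or on $\mathbb Z_N$. If all three are uniform on $S$, every value has probability at most $\Lambda/K^2$ by (2). Otherwise every value has probability $1/N\le\Lambda/K^2$. The last assertion follows by conjugating $v$. ∎

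## B Second Moments of the Two Products

For a random matrix $X$, possibly depending on $r$, put $\mathfrak m(X)=\max_{r,k,j}\mathbb E|X^{(r)}[k,j]|^2$.

### B.1 Expansion into words

Substituting $G=\mathbb EG+E$ and $G'=\mathbb EG'+E'$ gives

$$M^{(r)}=\mathsf O+\mathsf A+\mathsf A'+\mathsf Z.$$

These four *letters* contain, respectively, neither error, only $E$, only $E'$, and both errors. Expanding (5) writes $P^{(r)}$ as a sum of words of length $q_1$. The word $\mathsf O^{q_1}$ is $\mathbb EP^{(r)}$. For a word $\mathsf W$, let $|\mathsf W|$ be the number of letters other than $\mathsf O$.

Fix $v,k,k'$ as in Proposition 2, and put

$$\Phi_{\mathsf W}=\operatorname{avg}_rv[r]\,\mathsf W^{(r)}[k,k'].$$

Distinct words contain distinct sets of independent centered errors. The variables $\Phi_{\mathsf W}$ are therefore orthogonal, and the left side of (10) equals $\sum_{|\mathsf W|\ge1}\mathbb E|\Phi_{\mathsf W}|^2$.

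Each $\Phi_{\mathsf W}$ is linear or conjugate-linear in each error that it contains. Apply Lemma 1 to one error at a time, conditioning on everything else. This shows that $\mathbb E|\Phi_{\mathsf W}|^2$ does not decrease when the letters are replaced by

$$\begin{aligned}
\mathsf O[x,y]&=\gamma_x\gamma_y\gamma_{x+r}\gamma_{y+r}\,|\beta[x-y]|^2,\\
\mathsf A[x,y]&=\gamma_x\gamma_y\gamma_{x+r}\gamma_{y+r}\,\nu\sqrt K\,\zeta_1[x]\,\overline{\zeta_2[y]}\;\overline{\beta[x-y]},\\
\mathsf A'[x,y]&=\gamma_x\gamma_y\gamma_{x+r}\gamma_{y+r}\,\nu\sqrt K\,\overline{\zeta_3[x+r]}\,\zeta_4[y+r]\,\beta[x-y],\\
\mathsf Z[x,y]&=\nu^2K\,f_r[x]\,\overline{f'_r[y]},
\end{aligned}$$

where

$$f_r[x]=\gamma_x\gamma_{x+r}\zeta_1[x]\overline{\zeta_3[x+r]},\qquad f'_r[y]=\gamma_y\gamma_{y+r}\zeta_2[y]\overline{\zeta_4[y+r]}.$$

Every position in the word has its own four independent reference vectors, shared across $r$. We use these replaced letters in Sections B.2 and B.3. The adjoint of each letter has the same form as the letter.

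### B.2 The contribution of one word

**Lemma 3 (Word bound).** *Suppose $\mathsf W=\mathsf U\bullet X_0\bullet\mathsf U'$, where $\mathsf U,\mathsf U'$ are possibly empty words and $X_0$ is deterministic. Then*

$$\mathbb E|\Phi_{\mathsf W}|^2\le\eta^{|\mathsf U|+|\mathsf U'|}\,\mathfrak m(X_0).$$

*Proof.* **Step 1: runs of $\mathsf Z$.** For fixed $r$, each $\mathsf Z$ has rank at most one. A run of $l\ge1$ such letters therefore has entries

$$\mathsf Z^l[x,y]=\nu^2K\,H_r\,f_r[x]\,\overline{f'_r[y]}.\tag{18}$$

Here $f$ comes from the first letter and $f'$ from the last. The scalar $H_r$ is a product of $l-1$ independent factors, one for each pair of adjacent letters. Each factor is $\nu^2K$ times an average involving four independent reference vectors, two of them conjugated. By (17), its second moment is at most $\nu^4\Lambda\le\eta$. Thus $\mathbb E|H_r|^2\le\eta^{l-1}$. The families $H,f,f'$ use different reference vectors and are independent.

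**Step 2: multiplication on the left.** Let $X$ be independent of the letters applied to it. Minkowski's inequality and (14) give $\mathfrak m(\mathsf O\bullet X)\le\mathfrak m(X)$. Applying (16) to $\zeta_2$ gives

$$\mathfrak m(\mathsf A\bullet X)\le\nu^2K\cdot K^{-1}\operatorname{avg}|\beta|^2\,\mathfrak m(X)\le\eta\,\mathfrak m(X).$$

The same bound holds for $\mathsf A'$, using $\zeta_4$.

By (18), $(\mathsf Z^l\bullet X)[x,j]=f_r[x]Y_r[j]$ with $Y$ independent of $f$. Applying (16) to the vector $\zeta_2$ in $f'$ gives

$$\mathbb E|Y_r[j]|^2\le\nu^4K^2\,\eta^{l-1}K^{-1}\,\mathfrak m(X)\le\eta^l\,\frac K\Lambda\,\mathfrak m(X).$$

One further letter other than $\mathsf Z$ removes the factor $K/\Lambda$. Indeed, (16) and (14) give

$$\mathbb E\big|\operatorname{avg}_y\mathsf O[x,y]f_r[y]\big|^2\le K^{-1}\operatorname{avg}|\beta|^4\le\Lambda/K.$$

For $\mathsf A$, apply (17) to its vector $\zeta_2$ and the two reference vectors in $f$:

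$$\mathbb E\big|\operatorname{avg}_y\mathsf A[x,y]f_r[y]\big|^2\le\nu^2K\cdot\Lambda/K^2\le\eta\Lambda/K.$$

The same holds for $\mathsf A'$, again using $\zeta_4$.

Any word $\mathsf U_0$ that does not begin with $\mathsf Z$ splits into blocks $\mathsf O\mathsf Z^l$, $\mathsf A\mathsf Z^l$ and $\mathsf A'\mathsf Z^l$ with $l\ge0$. Applying the blocks from right to left yields

$$\mathfrak m(\mathsf U_0\bullet X)\le\eta^{|\mathsf U_0|}\,\mathfrak m(X).\tag{19}$$

By taking adjoints, the same bound holds for right multiplication by a word that does not end with $\mathsf Z$.

**Step 3: the two ends.** Remove the maximal initial run $\mathsf Z^l$ from $\mathsf U$ and the maximal final run $\mathsf Z^{l'}$ from $\mathsf U'$. Then $\mathsf W=\mathsf Z^l\bullet X\bullet\mathsf Z^{l'}$, and Step 2 gives

$$\mathfrak m(X)\le\eta^{|\mathsf U|+|\mathsf U'|-l-l'}\,\mathfrak m(X_0).$$

It remains to show $\mathbb E|\Phi_{\mathsf W}|^2\le\eta^{l+l'}\mathfrak m(X)$. For $l=l'=0$, this follows from Minkowski's inequality and the independence of $v$ and $X$. In the other cases we use the average over $r$.

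If $l\ge1$ and $l'=0$, then

$$\Phi_{\mathsf W}=\nu^2K\operatorname{avg}_x\operatorname{avg}_r v[r]\,H_r\,f_r[k]\,\overline{f'_r[x]}\,X^{(r)}[x,k'].$$

The factor $\overline{\zeta_2[x]}$ in $\overline{f'_r[x]}$ does not depend on $r$. Apply (16) to it in the average over $x$. Then, for fixed $x$, apply (16) to $\zeta_4[x+r]$ in the average over $r$. The remaining factors are independent, so

$$\mathbb E|\Phi_{\mathsf W}|^2\le\nu^4K^2\cdot K^{-2}\,\eta^{l-1}\mathfrak m(X)\le\eta^l\,\mathfrak m(X).$$

The case $l=0$, $l'\ge1$ is symmetric.

If $l,l'\ge1$, mark the variables of the final run with tildes:

$$\Phi_{\mathsf W}=\nu^4K^2\operatorname{avg}_x\operatorname{avg}_y\operatorname{avg}_r v[r]\,H_r\widetilde H_r\,f_r[k]\,\overline{f'_r[x]}\,X^{(r)}[x,y]\,\widetilde f_r[y]\,\overline{\widetilde f'_r[k']}.$$

Apply (16) to $\overline{\zeta_2[x]}$ in the average over $x$, and then to $\widetilde\zeta_1[y]$ in the average over $y$. For fixed $x,y$, apply (17) in the average over $r$ to the three factors

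$$\overline{\zeta_3[k+r]},\qquad\zeta_4[x+r],\qquad\overline{\widetilde\zeta_3[y+r]}.$$

The remaining factors are again independent. Since $\Lambda\ge1$,

$$\mathbb E|\Phi_{\mathsf W}|^2\le\nu^8K^4\cdot\frac1{K^2}\cdot\frac\Lambda{K^2}\,\eta^{l+l'-2}\,\mathfrak m(X)\le\eta^{l+l'}\mathfrak m(X).\qquad∎$$

### B.3 Proof of Proposition 2

Suppose a word contains $q_0$ consecutive letters $\mathsf O$. Take that run as $X_0$ in Lemma 3. Since $0\le\mathsf O\le T$ entrywise, (15) gives $\mathfrak m(X_0)\le2$. The word therefore contributes at most $2\eta^{|\mathsf W|}$.

For any other word, $(|\mathsf W|+1)q_0>q_1$, so $|\mathsf W|\ge q_2$. Taking $\mathsf U=\mathsf W$ and $X_0=NI$ bounds its contribution by $N^2\eta^{|\mathsf W|}$.

At most $(3q_1)^m$ words have $|\mathsf W|=m$. Put $x=3q_1\eta\le1/4$. Since $N^2x^{q_2-1}\le1$, the total contribution is at most

$$2\sum_{m\ge1}x^m+N^2\sum_{m\ge q_2}x^m\le\tfrac83x+\tfrac43x=12q_1\eta.\qquad∎$$

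### B.4 Proof of Proposition 3

Fix $d$ and omit it from the notation. Put $\eta_1=12q_1\eta$, so that $q_2\eta_1\le1/4$.

**Variance.** Let $R=Q-\mathbb EQ$, and let $X$ be independent of $R$. Proposition 2, applied to a rescaling of $v[r]=X[k+r,j]$, gives

$$\mathfrak m(R\bullet X)\le\eta_1\mathfrak m(X).$$

Exchanging $G$ and $G'$ turns $M^{(r)}[k,j]$ into $\overline{M^{(-r)}[k+r,j+r]}$. Making this exchange in every factor of (5) turns $Q$ into $Q^H$. Thus $R$ and $R^H$ have the same law, and $\mathfrak m(X\bullet R)\le\eta_1\mathfrak m(X)$ as well.

By (15), the entries of $\mathbb EQ$ lie in $[0,1+1/(10q_2)]$. Multiplication by $\mathbb EQ$ on either side therefore increases $\mathfrak m$ by a factor of at most $(1+1/(10q_2))^2$.

Expand $V$ into orthogonal words in the letters $\mathbb EQ$ and $R$. If a word has $m<q_2$ letters $R$, start at one letter $\mathbb EQ$ and multiply outward. Its entries have second moment at most $e^{1/5}\eta_1^m\le2\eta_1^m$. For the word containing only $R$, starting from $NI$ gives the bound $N^2\eta_1^{q_2}\le\eta_1$. Hence

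$$\mathbb E|V[k,j]-\mathbb EV[k,j]|^2\le2\big((1+\eta_1)^{q_2}-1\big)+\eta_1\le4q_2\eta_1.\tag{20}$$

**Mean.** Write out all the averages in $\mathbb EV[k,j]$. Each term is a nonnegative weight, formed from entries of $T$, times $4q_1q_2$ factors $\gamma_x$. By (15), the weights sum to a number in $[0.9,1.2]$. They are unchanged when all frequency indices, including $k$ and $j$, are translated together.

Let $w[k,j]$ be the total weight of the terms in which some factor $\gamma_x$ has $x\in\mathcal D$. Averaging over translations and taking a union bound over the factors gives

$$\operatorname{avg}_{k,j}w[k,j]\le1.2\cdot4q_1q_2\rho.$$

In every other term, the product of the $\gamma$ factors is at least $(1-\varepsilon_1)^{2q_1q_2}\ge0.8$. Thus $\mathbb EV[k,j]\ge0.8(0.9-w[k,j])$. By Markov's inequality, $\mathbb EV[k,j]\ge1/4$ outside a proportion $10q_1q_2\rho$ of the pairs $(k,j)$.

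**Phase.** For $a>0$ and $z\in\mathbb C$, one has $|\arg z|\le\pi|z-a|/a$, with any choice of $\arg0$ in $[-\pi,\pi]$. Use this inequality and (20) on the pairs with $\mathbb EV[k,j]\ge1/4$, and use $|\theta|\le\pi$ on the rest. This gives

$$\mathbb E\operatorname{avg}_{k,j}\theta[k,j]^2\le64\pi^2q_2\eta_1+10\pi^2q_1q_2\rho.\qquad∎$$

## C Phase Rounding and Final Recovery

### C.1 Proof of Proposition 4

Let $\varepsilon_2^2$ be the bound in Proposition 3, and put $\theta_m[k]=\theta^{(2^m)}[k,j_0]$. Since $k_0,j_0$ are uniform and independent of the data, $\mathbb E\theta_m[k_0+n]^2\le\varepsilon_2^2$ for each fixed $n$.

After the rescaling in (7), there are real numbers $t_m$ with

$$u_m[k]=\phi[k+2^m]\,\overline{\phi[k]}\,e^{i(t_m+\theta_m[k])}.$$

By (7), they can be chosen successively so that

$$t_{m+1}=2t_m+\Delta_m,\qquad\Delta_m=\theta_m[k_0]+\theta_m[k_0+2^m]-\theta_{m+1}[k_0].$$

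Put $t_*=2^{-J}t_J$. Then $t_m-2^mt_*=-\sum_{l=m}^{J-1}2^{m-l-1}\Delta_l$, and consequently $\sum_m|t_m-2^mt_*|\le\sum_l|\Delta_l|$.

The kernel phases in the product defining $U[n]$ telescope. Hence

$$U[n]=\phi[k_0+n]\,\overline{\phi[k_0]}\,e^{i(nt_*+\Theta[n])},$$

where

$$|\Theta[n]|\le\sum_{l=0}^{J-1}|\Delta_l|+\sum_{m=0}^J\big|\theta_m[k_0+(n\bmod2^m)]\big|.$$

Minkowski's inequality gives $(\mathbb E\Theta[n]^2)^{1/2}\le4q_2\varepsilon_2$ for $0\le n\le N$.

At $n=N$ the kernel phases cancel, so $Nt_*+\Theta[N]=\arg U[N]+2\pi\tau$ for some integer $\tau$. Substituting into (8),

$$\widetilde\phi[k_0+n]=\phi[k_0+n]\,\overline{\phi[k_0]}\,e^{2\pi in\tau/N}\,e^{i(\Theta[n]-n\Theta[N]/N)}.$$

The distance ignores the constant phase and the linear phase. Therefore

$$\mathbb E\operatorname{dist}(\phi,\widetilde\phi)^2\le\frac1N\sum_{n=0}^{N-1}\mathbb E\big(\Theta[n]-n\Theta[N]/N\big)^2\le64q_2^2\varepsilon_2^2.\qquad∎$$

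### C.2 Proof of Theorem 1: filter and support

**Parameters.** We have $q_1q_2\le C\alpha^{-1}\log^3N$ and $q_1q_2^3\le C\alpha^{-1}\log^5N$. For large $C_0$, condition (11) implies the hypothesis of Proposition 1. It also gives

$$s^2L_0\ge\frac{C_0}{C\alpha\varepsilon^2}\big(\sqrt\Lambda\log^3N+\log^5N\big),\qquad\text{and hence}\qquad\eta\le\frac C{C_0}\cdot\frac{\alpha\varepsilon^2}{\log^5N}.$$

Condition on (9). For $C_0$ large and $c_0$ small, Propositions 2–4 apply and yield $\mathbb E\operatorname{dist}(\phi,\widetilde\phi)^2\le\varepsilon^2/144$ in each repetition.

**Selection.** By Markov's inequality, each repetition is within $\varepsilon/6$ of $\phi$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the repetitions have this property, except with probability $e^{-n_{\rm rep}/8}\le\delta/3$. Each of these estimates passes the selection rule. Conversely, an estimate that passes the rule is within $\varepsilon/3$ of one of them. The selected estimate is therefore within $\varepsilon/2$ of $\phi$.

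**Filter error.** Let $g_h=\sqrt K\mathcal F^{-1}(h\odot\widehat g)$. Its Fourier transform is $\gamma\odot\phi\odot\overline{\widetilde\phi}$. Parseval's identity and (9) give $\|g_h\|_2\le1$ and, for some $\tau$ and $|\lambda|=1$,

$$\|g_h-\lambda\mathbf e_\tau\|_2\le\frac\varepsilon2+\big(\operatorname{avg}_k(1-\gamma_k)^2\big)^{1/2}\le\frac\varepsilon2+\varepsilon_1+\sqrt\rho\le\varepsilon.$$

**Support.** Condition also on $h$, which is independent of the third group. Then

$$K\,\mathbb Ee[n]=\sum_{n'\in S}|g_h[n-n']|^2.$$

This lies in $[0.81,1]$ for $n\in S+\tau$ and in $[0,0.01]$ otherwise. By (9), $K\sigma^2\operatorname{avg}_k|h[k]|^2\le4/s$. Thus $K|\mathcal F^{-1}(h\odot\widehat y_\ell)[n]|^2$ is exponential with mean at most $5/s$.

Bernstein's inequality, a union bound and (11) give $K|e[n]-\mathbb Ee[n]|\le0.1$ for all $n$, except with probability $\delta/3$. On this event, $Ke[n]\in[0.71,1.1]$ on $S+\tau$, while $Ke[n]\le0.11$ elsewhere. Thresholding at half the maximum returns $S+\tau$. The three failure probabilities sum to at most $\delta$, which proves (12).

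### C.3 Proof of Theorem 1: exact noiseless recovery

We use the anchor argument of Anonymous (2026, Section C.3), with anchors chosen at random. Draw $n_1,\dots,n_{q_0}$ independently and uniformly from $S$. The expected number of $t\ne0$ with $n_\ell+t\in S$ for every $\ell$ is $\sum_{t\ne0}a_S[t]^{q_0}$, which is less than one by (15). Fix anchors for which there is no such $t$.

Consider the linear conditions $\operatorname{supp}(u\circledast x_\ell)\subseteq S$, $1\le\ell\le L$, on a filter $u$. They always admit $u=\mathbf e_0$. Since $L\ge q_0$, we may specialize to $x_\ell=\mathbf e_{n_\ell}$ for $\ell\le q_0$, in which case the only solutions are multiples of $\mathbf e_0$. Some minor of order $N-1$ is therefore a nonzero polynomial in the active coefficients. It is nonzero almost surely, so the solution space is almost surely $\mathbb C\mathbf e_0$.

When $\widehat S=S+\tau$, system (13) consists of exactly these conditions on $u=\mathbf e_{-\tau}\circledast\mathcal F^{-1}(h'\odot\widehat g)$. This completes the proof. ∎

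## D Random Supports and the Lower Bound

### D.1 Proof of Corollary 1

The first two rows follow from (3). For the second, $c_S[t]\le1$ for $t\ne0$, so $\Lambda\le2$ and $\alpha=1/2$ is valid. Now let $S$ be a uniformly random set of size $K\le N/2$.

**Multiplicity.** Fix $t\ne0$. Each pair $(n,n+t)$ shares a point with at most two other such pairs. The $N$ pairs can therefore be split into three classes of mutually disjoint pairs. The probability that $S$ contains at least $j$ pairs from a given class is at most

$$\binom Nj(K/N)^{2j}\le\big(eK^2/(Nj)\big)^j.$$

This is at most $N^{-3}$ when $j\ge\max\{2eK^2/N,\,3\log_2N\}$. A union bound and (3) give $\Lambda\le C(K^2/N+\log N)$ with probability at least $1-3N^{-2}$.

**Shift gap.** If $K\le N^{1/5}$, a union bound over configurations of two, three or four points shows that some nonzero difference is repeated with probability $O(K^4/N)=O(N^{-1/5})$. Outside this event, $\alpha=1/2$ is valid.

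If $K>N^{1/5}$, note that $\mathbb Ec_S[t]=K(K-1)/(N-1)\le K/2$ for $t\ne0$. Replacing one element of $S$ changes $c_S[t]$ by at most two. Exposing the elements one at a time, Azuma's inequality gives $\Pr\{c_S[t]>3K/4\}\le e^{-K/128}$. A union bound over $t$ completes the proof. ∎

### D.2 Two cumulant results

We write $\operatorname{cum}$ for the joint cumulant and use two published results.

**Low-degree bound** (Schramm and Wein, 2022, Fact 1.1, Theorem 2.2 and Section 2.5). Suppose a real random vector $Z$ is observed in independent standard Gaussian noise, $F$ is a function of $Z$, and all moments are finite. Every polynomial $\mathcal P$ of degree at most $D$ in the observations satisfies

$$\mathbb E(\mathcal P-F)^2\ge\mathbb EF^2-\sum_{d=0}^D\frac1{d!}\sum_{a_1,\dots,a_d}\operatorname{cum}(F,Z_{a_1},\dots,Z_{a_d})^2.\tag{21}$$

The bound also holds for any target $F$ such that $(F,Z)$ is independent of the noise. Indeed, replacing $F$ by $\mathbb E[F\mid Z]$ changes neither these cumulants nor $\mathbb E(\mathcal P-F)^2-\mathbb EF^2$.

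**Product formula** (Leonov and Shiryaev, 1959). Suppose each argument of a joint cumulant is a product of factors. The cumulant is a sum over partitions of all the factors, where each partition contributes the product of the cumulants of its blocks. Only *connected* partitions occur, meaning that no nonempty proper subset of the arguments has a set of factors that is a union of blocks.

### D.3 Proof of Theorem 2

We have $\mathbb EF=0$, and $\mathbb EF^2=Np^2(1-p)^2$ because $2t\ne0$. The normalized observation $\widehat y_\ell[k]/(\sqrt N\sigma)$ is independent $\mathcal{CN}(0,1)$ noise added to

$$Z_{k\ell}=\sqrt{s/K}\,\phi[k]\,\widehat x_\ell[k].$$

Apply (21) to the coordinates $\sqrt2\operatorname{Re}Z_{k\ell}$ and $\sqrt2\operatorname{Im}Z_{k\ell}$. The change to the coordinates $Z_{k\ell},\overline{Z_{k\ell}}$ is unitary, so it preserves the sum of squared moduli of the cumulants of each order.

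**Step 1: integrating out the coefficients.** Given $\phi$ and $b$, the columns of $Z$ are independent proper Gaussian vectors with covariance

$$\Xi[k,j]=\frac sK\,\phi[k]\,\overline{\phi[j]}\;\widehat b[k-j].$$

As formal power series in $u,a,a'$, it follows that

$$\log\mathbb E\exp\Big(uF+\sum_{k,\ell}(a_{k\ell}Z_{k\ell}+a'_{k\ell}\overline{Z_{k\ell}})\Big)=\log\mathbb E\exp\Big(uF+\sum_{k,j,\ell}a_{k\ell}a'_{j\ell}\,\Xi[k,j]\Big).$$

A nonzero cumulant therefore has equally many entries of $Z$ and $\overline Z$, say $m$ of each. It is a sum over the $m!$ matchings between them. Each matching requires equal channel indices in matched entries and contributes a cumulant of $F$ with $m$ entries of $\Xi$.

There are $\binom{2m}m$ ways to place the conjugates, and $\binom{2m}m(m!)^2=(2m)!$. By the triangle inequality in $\ell_2$, the sum subtracted in (21) is at most $\sum_{1\le m\le D/2}L^m\mathcal T_m$, where

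$$\mathcal T_m=\sum_{k,j\in\mathbb Z_N^m}\big|\operatorname{cum}(F,\Xi[k_1,j_1],\dots,\Xi[k_m,j_m])\big|^2.$$

**Step 2: the contributing partitions.** Call the indices $e=1,\dots,m$ *edges*, and put $r_e=k_e-j_e$. Split the sum according to the set of *loops*, the edges with $r_e=0$. There are $2^m$ choices. Apart from the scalar $s/K$, a loop has the single factor $\widehat b[0]$. Every other edge has the three factors $\phi[k_e]$, $\overline{\phi[j_e]}$ and $\widehat b[r_e]$. Treat $F$ as one factor and apply the product formula.

Since $\phi$ and $b$ are independent, a block with nonzero cumulant is of one of three kinds. In the bounds below, the moment–cumulant formula supplies a constant $C_n\le(2n)^{Cn}$ for a block with $n$ factors.

- A block of phase factors has cumulant of modulus at most $C_n$. The cumulant vanishes unless all the frequencies agree and exactly half of the factors are conjugated.

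- A block $\{\widehat b[r_e]:e\in I\}$ has cumulant $N\,\mathbf 1\{\sum_{e\in I}r_e=0\}$ times a cumulant of a Bernoulli variable. Its modulus is at most $C_nK$. If $I$ had one edge, that edge would be a loop and the partition would be disconnected. Hence $|I|\ge2$.

- For a block $\{F\}\cup\{\widehat b[r_e]:e\in I\}$, expand into cumulants of $(b[x]-p)(b[x+t]-p)$ with variables $b[x_e]$. By independence and centering, these vanish unless $\{x_e:e\in I\}=\{x,x+t\}$. In particular, $|I|\ge2$. Every nonzero moment containing the first argument has modulus at most $p^2$. Summing over $x$ and using translation invariance bounds the block cumulant by $C_nNp^2\,\mathbf 1\{\sum_{e\in I}r_e=0\}$.

Call blocks of the last two kinds *support blocks*. If a contributing partition has $n_b$ support blocks, then $1\le n_b\le m/2$. In particular, $\mathcal T_1=0$. For $m\ge2$, the contribution of one partition, divided by $(\mathbb EF^2)^{1/2}$, has modulus at most

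$$m^{Cm}\,(s/K)^m\,K^{n_b}\,N^{-1/2}.\tag{22}$$

**Step 3: counting frequencies.** Fix a contributing partition. Form a directed multigraph whose vertices are its phase blocks, with one additional vertex for each loop. A nonloop edge $e$ runs from the block of $\phi[k_e]$ to the block of $\overline{\phi[j_e]}$, and each loop sits at its own vertex. Every vertex carries one frequency and has equal in-degree and out-degree. Consequently, the $r_e$ sum to zero over each of the $n_c$ connected components. They also sum to zero over each support block.

Now form a bipartite multigraph on the $n_b$ support blocks and the $n_c$ components. Each edge $e$ gives one link, joining its support block to its component. This graph is connected because the partition is connected. Choose a spanning tree, which has $n_b+n_c-1$ links.

Once the values $r_e$ outside the tree are given, the zero-sum conditions determine the remaining values, by removing leaves one at a time. This argument is valid in $\mathbb Z_N$ for every $N$. One further frequency in each component then determines all $k_e$ and $j_e$. The partition therefore contributes on at most

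$$N^{m-(n_b+n_c-1)}\,N^{n_c}=N^{m-n_b+1}\tag{23}$$

tuples $(k,j)$.

**Step 4: summation.** There are at most $m^{Cm}$ choices of loop set and partition. By the Cauchy–Schwarz inequality, (22) and (23),

$$\frac{L^m\mathcal T_m}{\mathbb EF^2}\le m^{C_1m}(Ls^2)^m\max_{1\le n_b\le m/2}\Big(\frac N{K^2}\Big)^{m-n_b}\le(m^{C_1}\chi)^m$$

for an absolute constant $C_1$. If $D^{C_1}\chi\le1/2$, the sum over $2\le m\le D/2$ is at most $2(D^{C_1}\chi)^2$. Substituting into (21) proves the theorem. ∎
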